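\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Tail--polynomial bounds on the diameter of polyhedra without the Kalai--Kleitman inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Write $\Delta(d,n)$ for the largest diameter attained by a polyhedron of dimension $d$ with $n$ facets.
Mizuno and Sukegawa deduced from the Kalai--Kleitman inequality that $\Delta(d,n)\le \alpha^{d-3}(n-d)^k$ whenever $\alpha,k>1$ and $1/\alpha+1/2^{k-1}\le 1$.
We prove this directly, by asking whether two balls of a prescribed radius touch a common facet.
Either answer gives the bound in one line.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\subseteq\mathbb{R}^d$ be a $d$-dimensional polyhedron with $n$ facets.
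Throughout, polyhedra have at least one vertex, so that $n\ge d$; they need not be bounded or simple.
The vertices and bounded edges of $P$ form a connected graph, its \emph{$1$-skeleton}.
We write $\rho_P(u,v)$ for the distance between vertices $u$ and $v$ in this graph.
The largest such distance is the \emph{diameter} $\delta(P)$, and $\Delta(d,n)$ is the largest value of $\delta(P)$ for given $d$ and $n$.

The bound $n-d$ conjectured by Hirsch fails both for unbounded polyhedra~\cite{KlWa67} and for polytopes~\cite{Sa12}, and no upper bound polynomial in $d$ and $n$ is known.
Polynomial bounds do hold when $n$ is large compared with $d$.
Gallagher and Kim~\cite{GaKi16} called such bounds \emph{tail--polynomial}, and Mizuno and Sukegawa~\cite{MiSu16} obtained several of them from a single estimate, Theorem~\ref{thm:main} below.
The proof in \cite{MiSu16} is a double induction which quotes three results:
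\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] the Kalai--Kleitman inequality~\cite{KaKl92}: for $\lfloor n/2\rfloor\ge d\ge 2$,
\begin{equation}\label{eq:KK}
\Delta(d,n)\le \Delta(d-1,n-1)+2\Delta(d,\lfloor n/2\rfloor)+2,
\end{equation}
\item[-] $\Delta(d,n)\le\Delta(d-1,n-1)$ for $n<2d$, see \cite{To14},
\item[-] Klee's bound $\Delta(3,n)\le n-3$~\cite{Kl64,Kl65,Kl66}.
\end{itemize}
The quasi-polynomial bounds of Todd~\cite{To14} and Sukegawa~\cite{Su16} also come from solving \eqref{eq:KK}.
So do the recent bounds of Liu, Ge, and Ye~\cite{LiGeYe26}, while Benedetti and Menara~\cite{BeMe26} solve its analogue for layered families.

We show that Theorem~\ref{thm:main} is easier to prove without \eqref{eq:KK}.
Like Kalai and Kleitman, we consider the facets touched by balls around two distant vertices, and we reprove one step of their argument as Lemma~\ref{lem:ball}.
The difference lies in the radii.
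They grow each ball until it touches more than half of the facets, and then add up the lengths of three paths.
We fix both radii in advance as a fraction of the diameter.
Then $\delta(P)$ is controlled by just one smaller polyhedron, and there is no sum to estimate.

\section{Main results}

We give a new proof of the following theorem.

\begin{thm}[Mizuno and Sukegawa~\cite{MiSu16}]\label{thm:main}
Suppose that real numbers $\alpha,k>1$ satisfy
\begin{equation}\label{eq:cond}
\frac{1}{\alpha}+\frac{1}{2^{k-1}}\le 1,
\end{equation}
and put $g(d,n)=\alpha^{d-3}(n-d)^k$.
Then $\Delta(d,n)\le g(d,n)$ for all $n\ge d\ge 3$.
\end{thm}

\noindent
The proof is in Section~\ref{sec:proof}.
It rests on a geometric reading of \eqref{eq:cond}: if a piece of length $D/2^k$ is cut from each end of a segment of length $D$, then at least $D/\alpha$ remains.

The tail bounds follow by the same choices of parameters as in \cite{MiSu16}.
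Logarithms are to base $2$.

\begin{cor}[\cite{MiSu16}]
Let $d\ge3$ and $\epsilon>0$, and put $\beta=2^{\epsilon/2}/(2^{\epsilon/2}-1)$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm a)] If $n-d\ge 2^{d-3}$, then $\Delta(d,n)\le (n-d)^3$.
\item[\rm b)] If $n\ge 2^{2(d+2)}$, then $\Delta(d,n)\le n(n-d)^2/\bigl(16\sqrt{3\log(n)-5}\bigr)$.
\item[\rm c)] If $n-d\ge\beta^{2(d-3)/\epsilon}$, then $\Delta(d,n)\le (n-d)^{1+\epsilon}$.
\end{itemize}
\end{cor}
\begin{proof}
Take $\alpha=k=2$ for a) and b), noting in b) that $2^{d-3}\le\sqrt{n}/32$ and $3\log(n)-5\le 4n$.
Take $\alpha=\beta$ and $k=1+\epsilon/2$ for c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use induction on $n$, for all $d$ with $3\le d\le n$ at once.
For $d=3$, Klee's bound gives $\Delta(3,n)\le n-3\le g(3,n)$; for completeness, that bound is proved in Section~\ref{sec:three}.

Let $P$ have dimension $d\ge4$ and $n$ facets.
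For a vertex $u$ and a real number $r\ge0$, let $\F(u,r)$ be the set of facets of $P$ that contain a vertex at distance at most $r$ from $u$.
Choose vertices $u$ and $v$ at distance $D=\delta(P)$, and set
\[ r=\frac{D}{2^k}. \]

\paragraph{Case 1: $\F(u,r)$ and $\F(v,r)$ share a facet $F$.}
By the triangle inequality, $F$ has two vertices at distance at least $D-2r$ in $P$, and hence also in $F$.
Since $F$ has dimension $d-1$ and at most $n-1$ facets, \eqref{eq:cond} and the inductive hypothesis give
\[ \frac{D}{\alpha}\le D-2r\le\delta(F)\le g(d-1,n-1)=\frac{g(d,n)}{\alpha}. \]

\paragraph{Case 2: $\F(u,r)$ and $\F(v,r)$ are disjoint.}
One of them, say $\F(u,r)$, consists of $m\le n/2$ facets.
We discard the other facets, as in \cite{KaKl92,To14}.

\begin{lem}\label{lem:ball}
Let $u$ and $v$ be vertices of any $d$-dimensional polyhedron $P$, let $0\le r\le\rho_P(u,v)$, and let $m=|\F(u,r)|$.
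Then $m\ge d$ and $\lfloor r\rfloor\le\Delta(d,m)$.
\end{lem}
\begin{proof}
We may assume that $r$ is an integer.
The inequalities of the facets in $\F(u,r)$ define a $d$-dimensional polyhedron $Q\supseteq P$ with $m$ facets.
If $\rho_P(u,w)\le r$, then every discarded inequality is strict at $w$, so $w$ is a vertex of $Q$ with the same edge directions as in $P$.
In particular, $m\ge d$.
If $\rho_P(u,w)<r$, then each edge of $P$ at $w$ is a ray or ends at another such vertex, so $w$ has the same neighbors in $Q$ as in $P$.
Thus breadth-first search from $u$ runs identically in $P$ and $Q$ for $r$ steps, and $\delta(Q)\ge r$.
\end{proof}

\noindent
By Lemma~\ref{lem:ball} and the inductive hypothesis,
\[ \frac{D}{2^k}\le \alpha^{d-3}(m-d)^k+1\le\alpha^{d-3}(m-d+1)^k\le\frac{g(d,n)}{2^k}. \]
Here we used $\alpha^{d-3}\ge1$, the inequality $x^k+1\le(x+1)^k$ for $x\ge0$, and $m-d+1\le (n-d)/2$.

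In both cases $D\le g(d,n)$, which proves the theorem. \qed

\section{Comparison with the earlier proof and the three-dimensional case}\label{sec:three}

Section~\ref{sec:proof} replaces both the proof of \eqref{eq:KK} and its analysis in \cite{MiSu16}.
From the former, only Lemma~\ref{lem:ball} is kept, and no maximal radii are chosen.
From the latter, the nested induction, the separate range $n<2d$, and the estimate of the three terms of \eqref{eq:KK} all disappear.

The one diameter bound that both proofs take as input is Klee's.
We now derive it from Lemma~\ref{lem:ball} and Euler's formula, so that Theorem~\ref{thm:main} depends on no quoted diameter bound.
A reader who accepts Klee's bound, as \cite{MiSu16} does, can skip this.
Counting the vertices layer by layer is the classical method for bounded polyhedra, see \cite{Kl64}, and the fact that a face meets consecutive layers is the basis of the abstraction in \cite{EHRR10}.

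\begin{lem}[Klee~\cite{Kl64,Kl65,Kl66}]\label{lem:klee}
$\Delta(3,n)\le n-3$ for $n\ge3$.
\end{lem}
\begin{proof}
We use induction on $n$.
Let $P$ have dimension $3$ and $n$ facets, let $\rho_P(u,v)=D=\delta(P)$, and let $L_i$ be the set of vertices at distance $i$ from $u$.
A vertex lying on $s\ge3$ facets, and hence on $s$ edges, is given the weight $s-2$.
Let $W$ be the total weight of the vertices.

Suppose first that some $L_i$ with $0<i<D$ has weight $1$.
Then it consists of a single vertex $w$, lying on three facets.
A facet in both $\F(u,i)$ and $\F(v,D-i)$ has a vertex at distance at most $i$ from $u$ and one at distance at least $i$ from $u$.
Its $1$-skeleton is connected, so it contains $w$.
The sizes $m_1$ and $m_2$ of these two sets therefore satisfy $m_1+m_2\le n+3$.
Both sizes are at least $4$, since three facets give only one vertex, and so both are less than $n$.
By Lemma~\ref{lem:ball} and induction,
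\[ D=i+(D-i)\le(m_1-3)+(m_2-3)\le n-3. \]

Otherwise every $L_i$ with $0<i<D$ has weight at least $2$, and so $W\ge2D$.
If $P$ is bounded, then $|L_1|\ge3$ improves this to $W\ge2D+1$.
Moreover, if it has $f_0$ vertices and $f_1$ edges, then $W=2f_1-2f_0=2n-4$ by Euler's formula.
If $P$ is unbounded, we truncate it by a plane beyond all its vertices, obtaining a polytope with $n+1$ facets and at least three new vertices.
The same formula then gives $W+3\le2(n+1)-4$.
Either way $2D\le2n-5$, and hence $D\le n-3$.
\end{proof}

\section{Concluding remarks}

Our contribution is the proof, not a better bound.
For fixed $d$ and large $n$, Larman's bound $2^{d-3}n$~\cite{La70}, valid for unbounded polyhedra by \cite{LaMaSa15}, is smaller than $g(d,n)$.
It does not imply Theorem~\ref{thm:main}, since for $\alpha<2$ it exceeds $g(d,2d)$ once $d$ is large.
Sharper quasi-polynomial estimates, obtained by a much longer analysis of \eqref{eq:KK}, can be found in \cite{LiGeYe26}.

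\end{document}
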